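\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Pb}{\bar\Phi}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{The optimal probability of sure coverage\\ in multiple change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A segmentation of a noisy sequence, such as a DNA copy number profile, achieves
sure coverage if it has the right number of change-points and places each one
within a given distance of the truth. Niu and Zhang bounded the probability that
their screening and ranking algorithm fails in this sense. Later work identified
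the order of the signal strength required and, for detection, its leading
constant. We determine the minimax failure probability itself, up to a universal
factor, in finite samples and jointly in the spacing, the jump size, the number
of change-points and the coverage radius. This yields a necessary and sufficient
condition for sure coverage. Without a bound on the number of change-points, and
at the radius used by Niu and Zhang, the condition is
$S^2-16\log N+8\log\log N\to\infty$, where $S$ is the standardized signal
strength and $N$ is the sample size divided by the minimal spacing. For sparse
change-points we also find the exact asymptotic failure probability, including a
constant of Pickands type, and a Gumbel law in the critical window.
\end{abstract}

\section{Introduction}

Locating the changes in the mean of a long sequence is a basic task in genomics,
engineering and econometrics. Its standard model is
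\begin{equation}\label{model}
Y_i=\mu_i+\varepsilon_i,\qquad 1\le i\le n,
\end{equation}
with independent $N(0,\sigma^2)$ errors. The change-points
$\tau_1<\dots<\tau_J$ are the indices with $\mu_\tau\ne\mu_{\tau+1}$, and we put
$\tau_0=0$, $\tau_{J+1}=n$. Let $\Theta=\Theta(n,L,\delta,K)$ be the set of mean
vectors with $J\le K$, all spacings $\tau_{j+1}-\tau_j$ at least $L$, and all
jumps at least $\delta$ in absolute value. Write $S^2=\delta^2L/\sigma^2$. For an
estimator $(\hat J,\hat\tau_1,\dots,\hat\tau_{\hat J})$ with real-valued
locations, the sure coverage event of radius $h$ is
\[
\cC_h=\{\hat J=J\text{ and }|\hat\tau_j-\tau_j|<h\text{ for all }j\}.
\]
Our subject is the smallest failure probability that can be guaranteed,
\[
R=\inf_{\text{estimators}}\ \sup_{\mu\in\Theta}\bP_\mu(\cC_h^c).
\]

\subsection{Background}

Motivated by copy number variation, Niu and Zhang (2012) introduced the screening
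and ranking algorithm (SaRa), which thresholds the local maxima of a difference
of moving averages. Their Theorem~1 states that if $S^2>32\log n$, then the SaRa
with $h=L/2$ satisfies
\begin{equation}\label{NZ}
\bP(\cC_h^c)<8nS^{-1}\exp(-S^2/32).
\end{equation}
One may ask what the best possible right-hand side of \eqref{NZ} is, and how it
depends on $h$ and $K$.

\subsection{Current guarantees for segmentation}

Hao, Niu and Zhang (2013) developed the theory of the SaRa further. Frick, Munk
and Sieling (2014) estimate $J$ consistently when $S^2$ is a large multiple of
$\log(n/L)$, and Wang, Yu and Rinaldo (2020) show that the logarithmic order is
minimax. Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023) give conditions for
each individual change-point and optimal localization rates. With several
change-points, their conditions are sharp up to a factor in $S^2$. Such a factor
enters the exponent of the failure probability.

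The closest work is Jang and Walther (2024). They find the leading constants for
detecting change-points with intervals that each contain one. For equally spaced
changes their threshold is $S^2\sim16\log(n/L)$, so the constant $16$ below has a
precedent. Their sufficient condition exceeds this threshold by more than
$\sqrt{\log(n/L)}$. Davis and Walther (2026) obtain leading constants under false
discovery rate control. Ke, Jin and Fan (2014) find the exponent of the Hamming
risk for rare and weak jumps. To our knowledge, no earlier result determines $R$
within a bounded factor. Bounds of this precision are known for selecting sparse
independent normal means (Butucea, Ndaoud, Stepanova and Tsybakov, 2018), and the
term $B$ in our formula has the form of their risk function.

\subsection{An approach via local comparisons}

There are three simple ways to fail. A change-point may be overlooked between two
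close neighbors, or it may be misplaced, or a short segment may be missed or
invented in a long flat stretch. We show that these account for all of $R$, up to
a constant factor. A screening step deals with the third kind of error. The
ranking step of the SaRa is then replaced by a tournament between local
segmentations. The main point of the proof is geometric: two incompatible
segmentations are closest in only a few arrangements, and their squared distance
grows linearly away from those arrangements. A union bound over all comparisons
therefore loses only a constant.

Several tools are borrowed. Estimation by pairwise tests goes back to Le Cam and
Birg\'e; see Birg\'e (2006). Nearest-point tests between convex hypotheses are
treated by Goldenshluger, Juditsky and Nemirovski (2015), and grids that save
logarithmic factors appear in Jang and Walther (2024). Our exact asymptotics use
average likelihood ratios, as in Chan and Walther (2013), and the change of
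measure of Siegmund and Yakir (2000).

Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:main} states the
results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the
Appendix.

\section{The screening and tournament algorithm}\label{sec:alg}

\subsection{The model on a grid}

We assume throughout that $n\ge4L$, $2\le K\le n/L$ and $2h\in\{1,\dots,2L\}$,
with $K$ and $L$ integers. Let $\phi$ and $\Pb$ be the standard normal density
and upper tail. Define
\[
\gamma=\min\Big\{\frac{h}{2(h+L)},\frac18\Big\},\qquad
M=n\min\Big\{1,\frac{\delta^2}{\sigma^2}\Big\}.
\]
Thus $\gamma=1/8$ exactly when $h\ge L/3$. The letters $c,C,C_0$ denote positive
universal constants, and $\asymp$ means equality up to such constants. In this
section and in the proofs we rescale so that $\sigma=1$. In this section we also
assume $\gamma S^2\ge C_0$ for a large $C_0$, since otherwise $R$ will turn out
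to be bounded away from zero.

The grid consists of the multiples of $b=\max(1,\lfloor\delta^{-2}\rfloor)$ in
$[0,n]$. Put
\[
g=b-1,\qquad L_0=b\lfloor L/b\rfloor,\qquad n_0=b\lfloor n/b\rfloor,\qquad
F=L_0\lceil S\rceil^6 .
\]
Then $\delta^2g\le1$, $\delta^2b\ge1/2$, $M\le n/b\le2M$ and $L-g\le L_0\le L$.

A \emph{configuration} is a set $T$ of grid points in $(0,n_0)$, each carrying a
sign, such that the points of $T\cup\{0,n_0\}$ are at least $L_0$ apart. The true
configuration $T^*$ has the points $t_j=b\lfloor\tau_j/b\rfloor$, with the signs
of the jumps. We put $t_0=0$ and $t_{J+1}=n_0$. Since $t_j\le\tau_j\le t_j+g$,
the mean is constant on $(t_j+g,t_{j+1}]$.

\subsection{Local diagnostic functions}

For grid points $x<y$, let $\bar Y(x,y)$ be the average of $Y_i$ over
$x+g<i\le y$, and set
\[
D(x,a)=\frac{\bar Y(x,x+L_0)-\bar Y(x-a,x)}{\{(L_0-g)^{-1}+(a-g)^{-1}\}^{1/2}} .
\]
Given a threshold $\lambda$, we \emph{flag} $0$, $n_0$ and every grid point $x$
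that meets one of the following rules. Statistics that would need data outside
the sample are ignored.
\begin{itemize}
\item[(S1)] $|D(x,F)|>\lambda$.
\item[(S2)] There are grid points $x=x_1<x_2<x_3$ with
$2L_0\le x_{i+1}-x_i\le2F$ and $\sum_{i=1}^3|D(x_i,L_0)|>\sqrt3(\lambda+S/10)$.
\end{itemize}
Let $\cG$ be the set of grid points within distance $5F$ of a flag. We call the
flags \emph{valid} if every point of $T^*$ is within $5F$ of a flag, and every
flag is within $5F$ of $T^*\cup\{0,n_0\}$.

\subsection{The tournament}\label{sec:tour}

In this subsection distances are measured in units of $L_0$. Let
$\rho=\min\{(2h-g)/L_0,\,2/3\}$, which is positive.

\begin{definition}
Two configurations \emph{conflict at $x$} if $x$ is a point of one of them, and
the number of points of the other at distance less than $\rho$ from $x$ is not
exactly one.
\end{definition}

Suppose that $T$ and $T'$ conflict at $x\in T$. Then $x\notin T'$. Let
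$a_1\le a_2$ be the distances from $x$ to its two neighbors in
$T'\cup\{0,n_0\}$, so that $a_1+a_2\ge1$. Exactly one of the following holds:
\[
\text{(i) } a_2<\rho;\qquad \text{(ii) }\rho\le a_1<5/6;\qquad
\text{(iii) } a_1\ge5/6 .
\]
On each side of $x$ we attach an interval, called an \emph{arm}. If the neighbor
on that side is at distance $a<1$, the arm is \emph{short} and has length $a+1$.
If $a\ge1$, the arm is \emph{long}. It then has length $1$ in case (ii) and
length $\min(a,2)$ in case (iii). Both arms lie in $[0,n_0]$.

The points of $T\cup T'$ interior to an arm cut it into at most three pieces. We
list their lengths outward from $x$, padded with zeros, as a vector $l$. By the
spacing condition, the possibilities are
\begin{equation}\label{arms}
\begin{array}{ll}
\text{short arm:}& l=(a,p,1-p),\quad 1-a\le p\le1,\\
\text{long arm, case (ii):}& l=(1,0,0),\\
\text{long arm, case (iii):}& l=(z,\min(a,2)-z,0),\quad 1\le z\le\min(a,2).
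\end{array}
\end{equation}
Every cut, including $x$, belongs to exactly one of $T$ and $T'$. The
\emph{pattern} of the conflict consists of its at most six pieces, together with
the owner and the sign of each cut.

Let $X$ be the vector of the averages $\bar Y$ over the pieces. Use the norm
$\|v\|^2=\sum_in_iv_i^2$, where $n_i$ is the number of observations in the $i$th
average. Let $\Pi_T$ be the polyhedron of vectors that jump by at least $\delta$
in the prescribed direction at each cut owned by $T$, and do not jump at the
other cuts. Define $\Pi_{T'}$ likewise. These polyhedra are disjoint. Take the
hyperplane that bisects a shortest segment between them. The configuration whose
polyhedron lies strictly on the same side as $X$ \emph{wins at $x$}.

A configuration $T\subset\cG$ is \emph{accepted} if it wins every conflict, with
any other configuration, at any $x\in\cG$. Two accepted configurations cannot
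conflict. By Lemma~\ref{lem:match} below they all have the same size, which we
take as $\hat J$. Let $t_j^-$ and $t_j^+$ be the smallest and largest positions
of the $j$th point of an accepted configuration. Our estimator is
\[
\hat\tau_j=(t_j^-+t_j^++g)/2 .
\]
If no configuration is accepted, we put $\hat J=0$.

\subsection{Computational complexity}

Cumulative sums and sliding maxima give all flags in $O(n)$ arithmetic
operations. Whether $T$ wins all its conflicts at $x$ depends only on
$T\cap(x-2L_0,x+2L_0)$. This set has at most four points, and $L_0/b\le2S^2$. So
there are $O(S^8)$ local states and $O(S^8)$ local opponents, and each comparison
is a quadratic program of bounded size. A forward and a backward pass of dynamic
programming over $\cG$ find one accepted configuration and all points used by
accepted configurations. Matching these points to that configuration gives
$t_j^\pm$. The cost is $O(n+|\cG|S^{16})$.

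When the flags are valid, $|\cG|=O((J+1)S^8)$, and the cost is
$O(n+(J+1)S^{24})$. This is $O(n)$ if, for example, $S^2=O(\log n)$ and
$J\le n/(\log n)^{12}$.

\section{Sure coverage property}\label{sec:main}

The failure probability is governed by two quantities,
\[
A=K\,\Pb(\sqrt\gamma\,S),\qquad
B=\inf_{\lambda\in\mathbb R}\big\{M\,\Pb(\lambda)+K\,\Pb(S-\lambda)\big\}.
\]
The infimum is attained at $\lambda=S/2+S^{-1}\log(M/K)$.

\begin{theorem}\label{th1}
There are universal constants $c,C>0$ such that, for all $\delta,\sigma>0$,
$n\ge4L$, $2\le K\le n/L$ and $2h\in\{1,\dots,2L\}$,
\[
c\min\{1,A+B\}\le R\le C\min\{1,A+B\}.
\]
The algorithm of Section~\ref{sec:alg}, with the minimizing $\lambda$, attains
the upper bound. If $h\ge L/3$, the lower bound holds even for the event
$\{\hat J\ne J\}$.
\end{theorem}

For $x\ge2$, define $z_x$ by $\Pb(z_x)=1/x$.

\begin{corollary}\label{cor}
Let $S\ge1$, and let all parameters vary along an arbitrary sequence.
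\begin{itemize}
\item[(a)] $R\to0$ if and only if
$\sqrt{\log K}\,\min\{\sqrt\gamma\,S-z_K,\ S-z_M-z_K\}\to\infty$.
\item[(b)] Let $h\ge L/3$ and $K=N=\lfloor n/L\rfloor$, so that $J$ is
unrestricted. Then
\begin{equation}\label{dense}
R\asymp\min\{1,\ NS^{-1}\exp(-S^2/16)\},
\end{equation}
and $R\to0$ if and only if $S^2-16\log N+8\log\log N\to\infty$.
\end{itemize}
\end{corollary}

For sparse change-points the constant can be found as well. Let $W$ be a
two-sided standard Brownian motion, and define
\[
H(\theta,d)=\bE\Big[\Big(\sum_{j\in\mathbb Z}
e^{\sqrt2\,d\,W(j)-\theta d^2|j|}\Big)^{\theta-1}\Big]\in(0,1),
\qquad 0<\theta<1,\ d>0 .
\]
This resembles the representations of Pickands' constant in Dieker and Yakir
(2014).

\begin{theorem}\label{th2}
Suppose that $L\to\infty$, $\delta/\sigma\to d\in(0,\infty)$, $K/\log n\to\infty$
and
\[
\theta_n:=\frac12+\frac{\log(4n/K)}{S^2}\to\theta<1,\qquad
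\liminf\gamma>(1-\theta)^2 .
\]
Then
\[
R=(1+o(1))\big\{1-e^{-H(\theta,d)\Lambda}\big\},\qquad\text{where}\quad
\Lambda=\frac{K\,\phi((1-\theta_n)S)}{2\theta_n(1-\theta_n)S}.
\]
\end{theorem}

\begin{remark}
Formula \eqref{dense} is the optimal form of \eqref{NZ}. The exponent is doubled,
$n$ is replaced by $n/L$, and the radius may be reduced from $L/2$ to $L/3$. No
estimator can improve the result by more than a constant factor. In particular,
the critical value of $S^2$ is located within $O(1)$.
\end{remark}

\begin{remark}
Theorem~\ref{th2} gives a limit law. Regard $\Lambda$ as a function of $S^2$,
with $n$ and $K$ fixed. The derivative of $\log\Lambda$ is
$-\theta(1-\theta)/2+o(1)$. So if $\Lambda=1$ at $S_*^2$ and $S^2-S_*^2\to x$,
the optimal coverage probability satisfies
\[
1-R\to\exp\big\{-H(\theta,d)\,e^{-\theta(1-\theta)x/2}\big\}.
\]
When $K=n^\beta$, this window has $\theta=1/(1+\sqrt\beta)$. For $h\ge L/3$ it is
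covered by the theorem whenever $0<\beta<(\sqrt8-1)^{-2}\approx0.299$.
\end{remark}

\begin{remark}
A small loss in the exponent buys linear time in all cases. Fix
$0<\epsilon<4\gamma/9$, use the mesh $b=\lceil\epsilon L\rceil$, and let $\cG$ be
the whole grid. The cost is then $O_\epsilon(n)$ and there are $O_\epsilon(n/L)$
patterns. By \eqref{test} below, the failure probability is at most
$C_\epsilon(n/L)\Pb(S\sqrt{\gamma-9\epsilon/4})$.
\end{remark}

\section{Discussion}\label{sec:disc}

Theorem~\ref{th1} describes the best possible sure coverage guarantee in terms of
two Gaussian tail expressions, and Theorem~\ref{th2} makes it asymptotically
exact for sparse change-points. These results concern new estimators, not the
SaRa itself. Like the SaRa in \eqref{NZ}, they are tuned with $L$ and $\delta$,
and they also use $\sigma$, $K$ and $h$. The universal constants in our proof are
far from optimal, and we make no claim about performance at practical sample
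sizes. We have not found the exact asymptotic constant when $A$ is the dominant
term.

\appendix
\section{Technical proofs}

We use repeatedly that, for $y\ge x\ge0$,
\begin{equation}\label{tail}
\Pb(y)\le\Pb(x)e^{-(y^2-x^2)/2},\qquad \Pb(x)\asymp(1+x)^{-1}e^{-x^2/2}.
\end{equation}

\subsection{The geometry of conflicts}

In this subsection distances are again in units of $L_0$.

\begin{lemma}\label{lem:match}
If two configurations have no conflict, they have the same size, and their $j$th
points are less than $\rho$ apart for every $j$.
\end{lemma}

\begin{proof}
Being less than $\rho$ apart defines a bijection between the two sets. Let $x<y$
have partners $x'$ and $y'$. Then $x'-y'<2\rho-1<1$. Since $|x'-y'|\ge1$, we get
$x'<y'$.
\end{proof}

For a pattern whose pieces have lengths $l_i$, from left to right, let
\[
Q=\min\Big\{\sum_il_ie_i^2:\ e_i\in[0,1],\ e_{i-1}+e_i\ge1\text{ at every cut}\Big\}.
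\]
Put $q=2\rho/(\rho+2)\le1/2$, and call $u=Q-q$ the \emph{excess} of the pattern.

\begin{lemma}\label{lem:geo}
Every pattern has $u\ge0$. If $u<1/720$, then $a_1$ is within $720u$ of $\rho$ or
of $1$. Moreover, the vector $l$ of each arm is then within $720u$, in the
maximum norm, of $(\rho,1,0)$, $(1,0,1)$ or $(1,0,0)$.
\end{lemma}

\begin{proof}
For $\omega\ge0$ and $l=(l_0,l_1,l_2)$ define
\[
\psi_\omega(l)=\min\{l_0e_0^2+l_1e_1^2+l_2e_2^2-2\omega e_0:\
e\in[0,1]^3,\ e_0+e_1\ge1,\ e_1+e_2\ge1\}.
\]
Let $l^{(1)},l^{(2)}$ be the arms on the sides of $a_1,a_2$. Assign $e_i=1$ to
the padding pieces, and apply the multiplier $2\omega$ to the constraint at $x$.
This gives
\begin{equation}\label{lagr}
Q\ge2\omega+\psi_\omega(l^{(1)})+\psi_\omega(l^{(2)}).
\end{equation}
Minimizing quadratics in one variable yields
\begin{equation}\label{vert}
\psi_\omega(a,0,0)\ge-\frac{\omega^2}a,\quad
\psi_\omega(a,1,0)\ge1-\frac{(1+\omega)^2}{1+a},\quad
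\psi_\omega(a,1-a,a)\ge a(1-a)-\frac{\omega^2}a .
\end{equation}
Also $\psi_\omega$ is concave, being a minimum of affine functions of $l$.

\emph{Case (i).} Here $a_1,a_2\in(1/3,2/3)$ and $a_2\ge1/2$. Take $\omega=0$. We
have
\[
\psi_0(a,1-a,a)\ge\min_e\{2a(1-e)^2+(1-a)e^2\}=\frac{2a(1-a)}{1+a}\ge\frac4{15},
\qquad \psi_0(a,1,0)\ge\frac a{1+a}.
\]
By concavity in $p$, $\psi_0(l^{(1)})\ge1/4$ and $\psi_0(l^{(2)})\ge4/15$. Hence
$Q\ge31/60$ and $u\ge1/60$.

\emph{Cases (ii) and (iii).} In case (ii) take $\omega=\rho/(\rho+2)\le1/4$, and
note that $a_2\ge1/2$. In case (iii) take $\omega=1/2$. By \eqref{arms}, each
type of arm ranges over a polygon. The table lists a base vertex $l^\circ$, the
lower bound $\psi^\circ$ that \eqref{vert} gives there, and the other vertices.
After each of these comes a lower bound on $\psi_\omega-\psi^\circ$.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c|l}
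\text{arm}&l^\circ&\psi^\circ&\text{other vertices}\\ \hline
\text{(ii), first}&(\rho,1,0)&\omega^2&
(\frac56,1,0):\frac3{55};\quad(\frac56,\frac16,\frac56):\frac1{720};\quad
(\rho,1-\rho,\rho):\frac\rho{12}\\
\text{(ii), second, short}&(1,0,1)&-\omega^2&
(\frac12,1,0):\frac1{48};\quad(1,1,0):\frac1{48};\quad
(\frac12,\frac12,\frac12):\frac3{16}\\
\text{(ii), second, long}&(1,0,0)&-\omega^2&\text{none}\\
\text{(iii), short}&(1,0,1)&-\frac14&
(\frac56,1,0):\frac1{44};\quad(1,1,0):\frac18;\quad
(\frac56,\frac16,\frac56):\frac4{45}\\
\text{(iii), long}&(1,0,0)&-\frac14&(2,0,0):\frac18;\quad(1,1,0):\frac18
\end{array}
\]
All entries follow from \eqref{vert}. In the first row we use
$1+\rho=(1+\omega)/(1-\omega)$, and the three differences are at least
\[
(1+\omega)^2\Big(\frac1{1+\rho}-\frac6{11}\Big),\qquad
\frac5{36}-\frac{11}5\omega^2,\qquad
\rho\Big(1-\rho-\frac{1+\rho}{(2+\rho)^2}\Big).
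\]
In the second row the first two are at least $(1-4\omega+\omega^2)/3$, and the
third is at least $1/4-\omega^2$.

The vertex $(\rho,1-\rho,\rho)$ is at distance $\rho$ from its base, and every
other vertex is at distance at most $1$. So
\[
\psi_\omega(l)\ge\psi^\circ+\|l-l^\circ\|_\infty/720
\]
at all vertices. The left side is concave and the right side is convex, so this
holds on each polygon. In \eqref{lagr}, $2\omega$ and the two base values add up
to $q$ in case (ii), and to $1/2\ge q$ in case (iii). This proves $u\ge0$ and the
claim about the arms.

If the first arm is short, then $a_1=l^{(1)}_0$, and the claim about $a_1$
follows. If it is long, we are in case (iii). The last row of the table then
gives $\min(a_1,2)-1\le16u<1$, so $0\le a_1-1\le16u$.
\end{proof}

\subsection{The upper bound in Theorem~\ref{th1}}

\begin{lemma}\label{lem:tour}
Let $\gamma S^2\ge C_0$. For any rule of flagging and any $\mu\in\Theta$, the
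probability that the flags are valid and $\cC_h$ fails is at most $CA$.
\end{lemma}

\begin{proof}
If $T^*$ is accepted, then $\tau_j\in[t_j^-,t_j^++g]$. By Lemma~\ref{lem:match}
this interval is shorter than $\rho L_0+g\le2h$, so $\cC_h$ holds. Valid flags
give $T^*\subset\cG\subset\cG^*$, where $\cG^*$ is the nonrandom set of grid
points within $10F$ of $T^*\cup\{0,n_0\}$. It suffices to bound the probability
that $T^*$ fails to win on some pattern centered in $\cG^*$.

Fix a pattern of a conflict between $T^*$ and $T'$, with excess $u$. The vector
$X$ is standard Gaussian for the norm $\|\cdot\|$, and its mean lies in
$\Pi_{T^*}$. So $T^*$ fails to win with probability at most $\Pb(\Delta/2)$,
where $\Delta$ is the distance between the polyhedra. For $v\in\Pi_{T^*}$ and
$v'\in\Pi_{T'}$, the difference $v-v'$ jumps by at least $\delta$ in absolute
value at every cut. Hence $e_i=\min(1,|v_i-v_i'|/\delta)$ is feasible for $Q$.
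Since $n_i=l_iL_0-g$, we get $\Delta^2\ge\delta^2(QL_0-6g)$.

The function $f(x,y)=2xy/(x+2y)$ has partial derivatives in $[0,1]$ and $[0,2]$.
Also $qL_0=f(\rho L_0,L_0)$ and $4\gamma L=f(\min(2h,2L/3),L)$. Thus
$qL_0\ge4\gamma L-3g$, and
\begin{equation}\label{test}
\Delta^2/4\ge\gamma S^2-\tfrac94\delta^2g+\tfrac14\delta^2L_0u .
\end{equation}
By \eqref{tail} and $\delta^2g\le1$, the error probability of this pattern is at
most $C\Pb(\sqrt\gamma S)e^{-\delta^2L_0u/8}$.

A pattern is determined by its center, its six lengths, and labels that take
boundedly many values. Consider those with $u<1/720$ and $i\le uL_0/b<i+1$, for
an integer $i\ge0$. The center is either in $T^*$ or at distance $a_1L_0$ from a
point of $T^*\cup\{0,n_0\}$. By Lemma~\ref{lem:geo} there are at most $CK(i+1)$
choices for the center and $C(i+1)$ for each length. As $\delta^2b\ge1/2$, these
patterns contribute at most
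\[
CK\Pb(\sqrt\gamma S)\sum_{i\ge0}(i+1)^7e^{-i/16}\le CA .
\]
The other patterns number at most $C|\cG^*|(L_0/b)^6\le CKS^{20}$. Each has error
probability at most $C\Pb(\sqrt\gamma S)e^{-cS^2}$, so they too contribute at
most $CA$.
\end{proof}

We turn to the screening step. For $1\le i\le J$, call $t_i$ \emph{leading} if
$t_i-t_{i-1}\ge F$. Call it \emph{crowded} if $i+4\le J$ and the four gaps
between $t_i$ and $t_{i+4}$ are all less than $F$. Looking at the gaps, at most
four, that precede $t_j$ shows that
\begin{equation}\label{anchor}
\text{every $t_j$ is within $4F$ of $0$, of a leading point, or of a crowded point.}
\end{equation}
Call $x$ \emph{remote} if it is more than $5F$ away from $T^*\cup\{0,n_0\}$. The
mean is constant on all the data that the rules use at a remote point.

\begin{lemma}\label{lem:crowd}
Let $S$ be large and $S/2\le\lambda\le S$. Rule (S2) flags a given remote point
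with probability at most $Ce^{-cS^2}\Pb(\lambda)$. It misses a given crowded
point with probability at most $e^{-cS^2}\Pb(S-\lambda)$.
\end{lemma}

\begin{proof}
The three statistics in (S2) are independent and have unit variance. At a remote
point they are centered, and there are at most $C(F/b)^2\le CS^{16}$ choices of
positions and signs. Each choice exceeds the threshold with probability
$\Pb(\lambda+S/10)$.

At a crowded $t_i$, use $t_i,t_{i+2},t_{i+4}$ with their true signs. Because
$L_0-g\ge L(1-2S^{-2})$, the signed sum divided by $\sqrt3$ has mean at least
$\sqrt{3/2}\,S-C/S\ge1.2S$. The miss probability is at most
$\Pb(S-\lambda+S/10)$. Both claims now follow from \eqref{tail}.
\end{proof}

\begin{proof}[Proof of the upper bound]
If $\gamma S^2<C_0$, then $A\ge c$ and there is nothing to prove. Otherwise
$M/K\ge\min(L,S^2)\ge1$, so the minimizing $\lambda$ is at least $S/2$. If
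$\lambda>S$, then $B\ge K/2\ge1$ and again there is nothing to prove. So let
$S/2\le\lambda\le S$.

Rule (S1) flags a remote point with probability $2\Pb(\lambda)$. At a leading
point,
\[
|\bE D(t_i,F)|\ge S(1-2S^{-2})^{1/2}(1+S^{-6})^{-1/2}\ge S-C/S,
\]
so (S1) misses it with probability at most $C\Pb(S-\lambda)$. There are at most
$2M$ remote grid points, and at most $K$ points that are leading or crowded. By
\eqref{anchor} and Lemma~\ref{lem:crowd}, the flags are invalid with probability
at most $CB$. Lemma~\ref{lem:tour} completes the proof.
\end{proof}

\subsection{The lower bound in Theorem~\ref{th1}}

Suppose that each of $k$ independent blocks of data has law $P_0$ or $P_1$,
according to a fair coin. Let $\alpha=\int\min(dP_0,dP_1)$. The laws of the data
given an even and an odd number of $P_1$-blocks differ by the signed measure
$2^{1-k}(P_0-P_1)^{\otimes k}$. Their total variation distance is therefore
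$(1-\alpha)^k$, and any guess of the parity is wrong with probability at least
\begin{equation}\label{parity}
\tfrac12\{1-(1-\alpha)^k\}\ge\tfrac14\min(1,k\alpha).
\end{equation}
We take $k=\max(1,\lfloor K/4\rfloor)$, so that $K/8\le k\le K/2$ and
$4kL\le n$.

\emph{The term $A$.} If $h\ge L/3$, use blocks of length $2L$. Under $P_0$ the
mean is $\delta/2$. Under $P_1$ it is $0$ on the first half and $\delta$ on the
second. The squared distance between the means is $S^2/2=4\gamma S^2$.

If $h<L/3$, use blocks of length $2L+2h$. Under $P_0$ the mean steps from $0$ to
$\delta$ after $L$ observations. Under $P_1$ it steps from $a$ to $a+\delta$
after $L+2h$ observations, where $a=\delta h/(L+h)$. The squared distance is
$2La^2+2h(\delta-a)^2=4\gamma S^2$.

In both cases $\alpha=2\Pb(\sqrt\gamma S)$. Place the blocks consecutively, add
$3i\delta$ to the mean of the $i$th, and give the remaining observations the mean
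$3(k+1)\delta$. All resulting vectors lie in $\Theta$. In the first case $J$
determines the parity. In the second, any estimate for which $\cC_h$ holds
determines it, since an open interval of length $2h$ cannot contain both possible
positions. So \eqref{parity} gives $R\ge c\min(1,A)$.

\emph{The term $B$.} Use blocks of length $\lfloor n/k\rfloor\ge4L$, and mean
zero outside them. Under $P_0$ the mean is zero. Under $P_1$ it is
$\delta1_{(x_i,x_i+L]}$, where $x_i=L+(i-1)b$ and $i$ is uniform on the $\nu$
indices with $x_i\le\lfloor n/k\rfloor-2L$. All these vectors lie in $\Theta$,
and $J$ determines the parity. Also $\nu\ge n/(8kb)$, so $k\nu\ge M/8$.

Let $Z_i$ be $L^{-1/2}$ times the sum of the data over $(x_i,x_i+L]$. Put
\[
s=S/2+S^{-1}\log\nu,\qquad X_i=\min\{1,e^{S(Z_i-s)}\},\qquad V=\sum_iX_i .
\]
The likelihood ratio of $P_1$ to $P_0$ is $\sum_ie^{S(Z_i-s)}$. With expectations
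under $P_0$, we thus have $\alpha=\bE\min(1,V)$ and
\[
\beta:=\bE V=\nu\Pb(s)+\Pb(S-s)\in[\Pb(S/2),1].
\]
We claim that $\bE V^2\le C\beta$. Pairs with disjoint windows contribute at most
$\beta^2\le\beta$. For overlapping windows, $X_iX_j\le\min\{1,e^{S(\bar Z-s)}\}$,
where $\bar Z=(Z_i+Z_j)/2$ has variance $v^2=1-|i-j|b/(2L)$. Let $\xi=s-E/S$,
with $E$ an independent standard exponential variable. Then
$\min\{1,e^{S(z-s)}\}=\bP(\xi\le z)$, so
\[
\bE X_i=\bE\Pb(\xi),\qquad \bE X_iX_j\le\bE\Pb(\xi/v).
\]
On $\{\xi\ge S/4\}$, \eqref{tail} and $\delta^2b\ge1/2$ give
$\Pb(\xi/v)\le\Pb(\xi)e^{-|i-j|/128}$. Moreover $\bP(\xi<S/4)=e^{-S^2/4}/\nu$.
Each window overlaps at most $4S^2+1$ windows. Hence
\[
\bE V^2\le C\beta+(4S^2+1)e^{-S^2/4}\le C\beta,
\]
as claimed. By the Cauchy--Schwarz inequality,
$\beta^2\le\bE\min(1,V)\,\bE(V+V^2)\le C\alpha\beta$. So
$k\alpha\ge ck\beta\ge cB/8$, and \eqref{parity} gives $R\ge c\min(1,B)$. This
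completes the proof of Theorem~\ref{th1}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The hazard rate $\phi(z)/\Pb(z)$ is of order $1+z$ for $z\ge0$. So, for $x\ge2$,
$x\Pb(y)\to0$ if and only if $(1+z_x)(y-z_x)\to\infty$. Since
$1+z_K\asymp\sqrt{\log K}$, this settles when $A\to0$. Next, $B\to0$ if and only
if some $\lambda$ satisfies
\[
(1+z_M)(\lambda-z_M)\to\infty\quad\text{and}\quad
(1+z_K)(S-\lambda-z_K)\to\infty .
\]
These conditions imply $(1+z_K)(S-z_M-z_K)\to\infty$. The converse follows by
taking $\lambda=(S+z_M-z_K)/2$, because $M\ge K$. This proves (a).

In (b), $M\le2NS^2$, so $B\le3NS^2\Pb(S/2)\le CN\Pb(S/\sqrt8)=CA$. Now
\eqref{dense} follows from \eqref{tail}. Its right side tends to zero if and only
if $S^2+8\log S^2-16\log N\to\infty$. The function $x+8\log x$ has derivative in
$[1,9]$ for $x\ge1$, and equals $16\log N+O(1)$ at $x=16\log N-8\log\log N$. This
gives the stated condition. \qed

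\subsection{Proof of Theorem~\ref{th2}}

The assumptions imply $\theta>1-8^{-1/2}>1/2$ and $L\asymp S^2=O(\log n)$. In
this subsection constants may depend on $\theta$ and $d$. Put
\[
m=4n/K,\qquad\lambda=\theta_nS,\qquad\kappa=\phi(S-\lambda)/S,\qquad
H=H(\theta,d).
\]
Then $m=e^{S\lambda-S^2/2}$ and $\phi(S-\lambda)=m\phi(\lambda)$. Consequently
\begin{equation}\label{orders}
\Lambda\sim\frac{K\kappa}2\Big(\frac1\theta+\frac1{1-\theta}\Big),\qquad
n\Pb(\lambda)+K\Pb(S-\lambda)=O(\Lambda),\qquad A=o(\Lambda).
\end{equation}
For a set $I$ of integers containing $0$, let
\[
\Sigma_I=\sum_{j\in I}e^{\sqrt2\,d\,W(j)-\theta d^2|j|},\qquad
H_I=\bE\,\Sigma_I^{\theta-1}.
\]
The numbers $H_I$ are at most $1$, and they decrease to $H$ as $I$ increases to
$\mathbb Z$. Let $Z_j=L^{-1/2}\sum_{j<i\le j+L}Y_i$ and $\ell_j=e^{SZ_j-S^2/2}$.
Thus $\ell_j$ is the likelihood ratio of the law $\bP_j$ with mean
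$\delta1_{(j,j+L]}$ to the law $\bP_\varnothing$ with mean zero. In the next
lemma the data are indexed by $\mathbb Z$.

\begin{lemma}\label{lem:alr}
Let $I\ni0$ be a fixed finite set, or let $I=\mathbb Z$. Put
$V_I=\sum_{j\in I,\,|j|<L}\ell_j$. If $m'\sim m$, then
\[
\bP_0(V_I\le m')\sim\frac{\kappa H_I}{1-\theta},\qquad
\bE_0\Big[\frac{m'}{V_I};V_I>m'\Big]\sim\frac{\kappa H_I}\theta .
\]
\end{lemma}

\begin{proof}
Write $Z_0=\lambda+z/S$, so that $\ell_0=me^z$. Under $\bP_0$ the variable $z$
has density $\kappa\exp\{(1-\theta_n)z-z^2/(2S^2)\}$. For $|j|<L$, the variables
$U_j=S\{Z_j-(1-|j|/L)Z_0\}$ are centered, jointly Gaussian and independent of
$z$, and
\[
\ell_j/\ell_0=\exp\{U_j-\delta^2|j|(\theta_n+z/S^2)\}.
\]
When $|i-j|\le L$, the covariance of $U_i$ and $U_j$ is
$\delta^2(|i|+|j|-|i-j|-|ij|/L)$. It converges to the covariance of
$\sqrt2\,dW$. For fixed $z$ and large $n$ we have $\theta_n+z/S^2\ge1/2$, and
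then
\[
\bE_0[(\ell_j/\ell_0)^{1/4}\mid z]\le e^{-\delta^2|j|/16}.
\]
This bound controls the tail of the sum uniformly in $n$. So, given $z$,
$V_I/m'$ converges in law to $e^z\Sigma_I$.

Both quantities to be averaged are at most
$\min(1,m'/\ell_0)\le2\min(1,e^{-z})$. By dominated convergence, the two
expressions divided by $\kappa$ tend to
\[
\bE\int_{-\infty}^{-\log\Sigma_I}e^{(1-\theta)z}\,dz=\frac{H_I}{1-\theta}
\qquad\text{and}\qquad
\bE\int_{-\log\Sigma_I}^\infty\frac{e^{-\theta z}}{\Sigma_I}\,dz=\frac{H_I}\theta .
\qedhere
\]
\end{proof}

\emph{Lower bound.} Fix $\eta\in(0,1)$. Put $\pi=1/S$ and
$k=\lfloor(1-\eta)K/(2\pi)\rfloor$, and form $k$ blocks of length
$\lfloor n/k\rfloor$. Independently with probability $\pi$, give each block a
bump of length $L$ and height $\pm\delta$. Its sign is uniform, and its position
is uniform among the $\nu=\lfloor n/k\rfloor-3L+1$ positions that leave $L$
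observations at both ends. The mean is zero elsewhere. Then
$2\nu\sim\pi m/(1-\eta)=o(m)$.

Let $V$ be the sum of the $2\nu$ likelihood ratios in one block. The Bayes error
for deciding whether that block has a bump is
\[
e=\bE_\varnothing\min\Big\{1-\pi,\frac{\pi V}{2\nu}\Big\}
=\frac\pi{2\nu}\sum_{\text{bumps}}\bE_{\text{bump}}\min\Big\{1,\frac{m''}V\Big\},
\qquad m''=\frac{2\nu(1-\pi)}\pi .
\]
For large $n$ we have $m''\ge m$. Consider one bump, which we may take to be
positive and at position $0$. Then $\ell_0\le V\le V_{\mathbb Z}+V'$, where $V'$
collects the negative bumps and the positive bumps disjoint from $(0,L]$.

Given $Z_0$, the law of $Z_j$ is $N(a_jZ_0,1-a_j^2)$ with $a_j=(1-|j|/L)_+$. So
on $\{Z_0\ge0\}$ every term of $V'$ has conditional mean at most $1$. Also
\[
\min(1,m/V)\ge\min(1,m/V_{\mathbb Z})\,(1-V'/m)
\ge\min(1,m/V_{\mathbb Z})-\min(1,m/\ell_0)\,V'/m .
\]
Lemma~\ref{lem:alr}, with $I=\mathbb Z$ and with $I=\{0\}$, therefore gives
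\[
\bE_0\min(1,m/V)\ge(1+o(1))\frac{\kappa H}{\theta(1-\theta)}
-\Pb(S)-O(\kappa\nu/m).
\]
The last two terms are $o(\kappa)$. Hence $ke\ge(1-\eta-o(1))H\Lambda$.

Since $h\le L$, an estimate for which $\cC_h$ holds reveals which blocks have a
bump. By independence, no rule does this with probability above $(1-e)^k$. The
mean vector lies in $\Theta$ unless there are more than $K/2$ bumps. By
Chernoff's bound this has probability at most $e^{-c_\eta K}$, which is
$o(\min(1,\Lambda))$ because $K/S^2\to\infty$. Thus
\[
R\ge1-e^{-ke}-e^{-c_\eta K}\ge(1-\eta-o(1))(1-e^{-H\Lambda}).
\]
Now let $\eta\to0$.

\emph{Upper bound.} The bound is trivial along subsequences with
$\Lambda\to\infty$, so assume that $\Lambda$ is bounded. We keep rule (S2) and
the tournament, and replace (S1). Fix integers $r,w\ge1$ and put
$\epsilon=S^{-1/2}$. For integers $y\ge x$, let $Z(x,y)$ be $\sqrt L$ times the
difference between the average of the data on $(y,y+L]$ and the \emph{baseline}
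average on $(x-\lfloor F/2\rfloor,x]$. Flag the integer $x$ in either of the
following cases.
\begin{itemize}
\item[(S3)] $x$ is a multiple of $w$ and, for one choice of the sign,
$\sum_{y=x}^{x+w+2r-1}e^{\pm SZ(x,y)-S^2/2}>m$.
\item[(S4)] $|Z(x,x)|+\epsilon|Z(x,y)|>\sqrt{1+\epsilon^2}\,(\lambda+1/5)$ for
some $y\in[x+L,x+2L]$.
\end{itemize}
By Lemma~\ref{lem:tour} and \eqref{orders}, it is enough to bound the probability
that the flags are invalid. By \eqref{anchor}, they are valid if no remote point
is flagged, every crowded point is flagged, and every leading point has a flag
within distance $F$. The last requirement is automatic when $\tau_j>n-3L$,
because $n_0$ is flagged. From now on we consider only leading points with
$\tau_j\le n-3L$.

We first discard events of total probability $o(\Lambda)$. The errors of (S2) are
of this kind, by Lemma~\ref{lem:crowd}. Next, $\lfloor F/2\rfloor\ge LS^6/3$. So
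the baseline noise changes every $Z(x,y)$ by at most $2/S^2$, except with
probability $2ne^{-2S^2/3}=o(\Lambda)$. We work outside this exception. Rule (S4)
then flags some remote point with probability
$O(nL\,\Pb(\lambda+1/5-o(1)))=o(\Lambda)$.

Call a leading point \emph{plain} if $\tau_{j+1}<\tau_j+2L$ and
$|\mu_{\tau_{j+1}+1}-\mu_{\tau_j}|<\epsilon\delta$. The successor of a plain
point is a change-point that is not leading. So there are at most $K/2$ plain
points.

If a leading point is not plain, take $y=\min(\tau_{j+1},\tau_j+2L)$ when
$\tau_{j+1}<\tau_j+2L$, and $y=\tau_j+L$ otherwise. Then
$|\bE Z(\tau_j,\tau_j)|\ge S$ and $|\bE Z(\tau_j,y)|\ge\epsilon S$. Since
$S\sqrt{1+\epsilon^2}\ge S+2/5$, rule (S4) misses $\tau_j$ with probability at
most $\Pb(S-\lambda+1/5-o(1))$. These errors also total $o(\Lambda)$.

Two kinds of error remain, both made by (S3). Write $H_r=H_{\{-r,\dots,r\}}$.

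First, consider a plain point $\tau=\tau_j$, say with an upward jump. Choose a
multiple $x$ of $w$ whose range of summation $I=[x,x+w+2r)$ contains
$[\tau-r,\tau+r]$. For large $n$ its baseline lies in the segment before $\tau$.
On $(\tau-r,\tau+L+r]$ we have
\[
\mu-\mu_\tau\ge\delta1_{(\tau,\tau+L]}-\epsilon\delta1_{(\tau+L,\tau+L+r]} .
\]
So for $|y-\tau|\le r$, the $y$th term in (S3) is at least
$e^{-\epsilon\delta^2r-2/S}$ times the value of $\ell_y$ computed from the same
noise and the mean $\delta1_{(\tau,\tau+L]}$. By Lemma~\ref{lem:alr}, a miss
implies an event of probability $(1+o(1))\kappa H_r/(1-\theta)$.

Second, a flag at a remote $x$ with a given sign implies that
$V=\sum_{y\in I}\ell_y$, computed from the noise with that sign, exceeds
$m'=me^{-2/S}$. By a change of measure and Lemma~\ref{lem:alr},
\[
\bP_\varnothing(V>m')=\sum_{y\in I}\bE_y[V^{-1};V>m']
\sim\frac\kappa{\theta m}\sum_{y\in I}H_{I-y}
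\le\frac\kappa{\theta m}(wH_r+2r).
\]
There are at most $(2+o(1))n/w$ pairs of a position and a sign, and $2n/m=K/2$.

By \eqref{orders}, the probabilities $p_i$ of the events of these two kinds sum
to at most $(1+o(1))(H_r+2r/w)\Lambda$. Each event depends only on the noise in
an interval of length $2L$, and each such interval meets $O(L)$ others. Also
$p_i=O(\kappa)$ and $L\kappa\to0$.

We apply the Lov\'asz local lemma (Alon and Spencer, 2008, Lemma~5.1.1). It
states that if each event is independent of the family of its non-neighbors, and
numbers $x_i\in[0,1)$ satisfy $p_i\le x_i\prod_{j\sim i}(1-x_j)$, then none of
the events occurs with probability at least $\prod_i(1-x_i)$. Here we may take
$x_i=(1+o(1))p_i$, uniformly in $i$. All bounds are uniform over $\Theta$, so
\[
R\le1-\exp\{-(1+o(1))(H_r+2r/w)\Lambda\}+o(\Lambda).
\]
Letting $w\to\infty$ and then $r\to\infty$ shows that
$\limsup R/(1-e^{-H\Lambda})\le1$. \qed

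\end{document}
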